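# Expanding Rings of Cooperation in the Nonlinear Public Goods Game with Local Environmental Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether environmental feedback can sustain cooperation in a social dilemma is a basic question of evolutionary dynamics. In the nonlinear public goods game of Jiang et al., feedback moves the common pool between synergy and discounting. When the multiplication factor $r$ is below the group size $N$, full defection is the only stable equilibrium. Here we let the players diffuse in $\mathbb R^n$, with the same feedback acting at each site, and find an explicit threshold $r_c<N$. For $r\le r_c$, every localized colony of cooperators dies. For $r_c<r<N$, a sufficiently large and dense colony in a uniform, sufficiently synergistic environment produces a ring of cooperators whose radius and width both grow linearly. This holds for every speed and sensitivity of the feedback. We determine the outer and inner speeds of the ring. When the inner edge is slower than the advance of discounting, we also determine the state at every speed other than four transition speeds. Each of the three unstable corner equilibria then occupies a positive fraction of the territory reached.

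## 1. Introduction

The fate of cooperation depends on how contributions combine and on how they alter the conditions of later play. Nonlinear public goods games (PGGs) describe the first effect through synergy and discounting [1], which may also occur in random mixtures [2]. Games with environmental feedback describe the second [3].

Jiang et al. [4] combined these effects. In their model, cooperation raises the probability of a discounting game (dPGG), and defection raises the probability of a synergistic game (sPGG). For $r>N$ they find coexistence, full cooperation and oscillations. For $r<N$ the only stable state is full defection in a purely synergistic environment.

This last state has a peculiar feature: the collapse leaves behind the best possible environment for a group of cooperators. Such a group, however, turns the environment back towards discounting, where defection dominates. We therefore ask: *can cooperators survive for $r<N$ by moving away from the feedback they cause, and how much territory can they hold?*

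Spatial games with feedback have been studied through individual-based simulations [5] and the analysis of pattern formation [6,7]. Without feedback, an equal-area rule decides which of two stable strategies spreads [8–10]. With feedback, the system has no comparison principle. The closest spreading theorems we know in that situation are those of Ducrot, Giletti and Matano [11] for diffusing predators and monostable prey. They do not cover the present model, in which the invader is bistable, the inhibitor does not diffuse, and the invader can be eliminated behind its own front.

Our inner speed involves locking and nonlocal pulling. These mechanisms were identified for two-stage invasions by Holzer and Scheel [12] and Girardin and Lam [13], and were studied in prescribed shifting habitats by Lam and Yu [14]. Here the solution itself creates the shifting habitat, and the trailing front destroys it again.

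The main results are as follows.

- We find the exact range of $r<N$ in which a localized colony can survive. It does not depend on the discounting or feedback parameters.
- For large, dense colonies in a uniform, sufficiently synergistic environment, we prove that cooperators form a widening ring, and we find both of its speeds.
- If the inner edge is not locked to the advance of discounting, we prove that the four corner equilibria appear as concentric zones and that cooperation does not return behind the ring.

Sec. 2 defines the model, Sec. 3 states the results, and Sec. 4 discusses them. The proofs are in Appendices A–C.

## 2. Model

Groups of size $N\ge2$ play a dPGG with probability $p$ and an sPGG otherwise. If $x$ is the fraction of cooperators, their payoff advantage is [4]

$$
G(x,p)=\frac rN\Big[(1-p)(1+\delta_sx)^{N-1}+p(1-\delta_dx)^{N-1}\Big]-1 .
$$

Throughout, $0<r<N$ and $\delta_s,\delta_d\in(0,1)$. The function $G$ is nonincreasing in $p$.

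We place the population in $\mathbb R^n$, $n\ge1$, with position $z$. The players diffuse and the environment stays in place:

$$
\begin{cases}
x_t=\Delta x+x(1-x)G(x,p),\\
p_t=\epsilon\,p(1-p)\,[\theta x-(1-x)],
\end{cases}\qquad \epsilon,\theta>0. \tag{1}
$$

A *colony* is a continuous, compactly supported function $x_0$ with $0\le x_0<1$. We take $x(0,\cdot)=x_0$ and a constant $p(0,\cdot)=p_0\in(0,1)$. A small $p_0$ describes a habitat in which defection has prevailed for a long time. Standard parabolic theory gives a unique global solution, with $0\le x<1$ and $0<p<1$.

**Table 1.** Main notation. Equilibria are numbered as in [4].

| Symbol | Interpretation |
|---|---|
| $\epsilon,\ \theta$ | Speed and sensitivity of the feedback |
| $M_1,M_2,M_3,M_4$ | The corners $(x,p)=(0,0),(1,0),(0,1),(1,1)$ |
| $x_5=((N/r)^{1/(N-1)}-1)/\delta_s$ | Zero of $G(\cdot,0)$, with $M_5=(x_5,0)$ |
| $x_7=1/(1+\theta)$ | Level above which $p$ rises, and cooperation level at the interior equilibrium $M_7$ |
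| $\lambda=G(1,0)$ | Decay rate of rare defectors in the sPGG |
| $\mu=-G(1,1)\in(0,1)$ | Growth rate of rare defectors in the dPGG |

A limit holds *in the zone* $(c,c')$ if it holds as $t\to\infty$, uniformly on $(c+h)t\le|z|\le(c'-h)t$, for every $h>0$. For the zone $[0,c')$ the lower restriction is dropped.

## 3. Results

We first treat the well-mixed population and the two fixed environments. We then turn to the coupled spatial system and its dependence on the parameters.

### 3.1. Well-mixed populations and fixed environments

The local analysis in [4] extends to a global statement.

**Proposition 1.** *Without diffusion, every interior orbit converges to $M_1$, except for $M_7$ and the stable manifold of $M_5$ when these exist.*

Now freeze $p$ and keep diffusion. Put $f(x)=x(1-x)G(x,0)$, which is bistable when $\lambda>0$. We use three classical results [9,10].

**(S1)** If $\lambda>0$, there is a unique speed $c_1$ for which $u_t=u_{zz}+f(u)$ has a front $\phi(z-c_1t)$ decreasing from $1$ to $0$. The profile decays exponentially. The speed is nondecreasing in $f$ and has the sign of $\int_0^1f$.

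**(S2)** If $c_1>0$ and $\alpha\in(x_5,1)$, there is a radius $R$ such that the solution of $u_t=\Delta u+f(u)$ starting from $\alpha\mathbf 1_{B_R}$ tends to $1$ in the zone $[0,c_1)$.

**(S3)** For $p\equiv1$, the defector fraction $y=1-x$ solves a Fisher–KPP equation. Its reaction term is positive on $(0,1)$, is at most $\mu y$, and has slope $\mu$ at $0$. Every nonzero solution with values in $[0,1]$ tends to $1$ in the zone $[0,2\sqrt\mu)$.

The integral $\int_0^1f$ has the sign of $r-r_c$, where

$$
r_c=N\Bigg/\sum_{k=0}^{N-1}\binom{N-1}{k}\frac{6\,\delta_s^k}{(k+2)(k+3)}<N .
$$

### 3.2. The survival threshold and the ring

For $r>r_c$, define

$$
c_2=\frac{\theta c_1}{1+\theta},\qquad
\kappa=\frac{\sqrt{c_1^2+4\lambda}-c_1}{2},\qquad
\sigma_*=\kappa(c_1-c_2),
$$

and

$$
c_3=\begin{cases}
c_2, & c_2\le2\sqrt\mu &\text{(locked)},\\
2\sqrt\mu, & 2\sqrt\mu<c_2\le2\sqrt\mu+\sigma_*/\sqrt\mu &\text{(pulled)},\\
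q+\mu/q, & c_2>2\sqrt\mu+\sigma_*/\sqrt\mu &\text{(nonlocally pulled)}.
\end{cases}
$$

In the last case, $q\in(0,\sqrt\mu)$ is the smaller root of $q^2-c_2q+\mu+\sigma_*=0$. In the pulled case we set $q=\sqrt\mu$. In both of these cases,

$$
c_3=q+\mu/q<c_2,\qquad q(c_2-c_3)\le\sigma_* , \tag{2}
$$

and the last relation is an equality in the nonlocally pulled case.

**Theorem 2.** *Let $\epsilon,\theta>0$ be arbitrary.*

*(a) If $r\le r_c$, then $(x,p)\to M_1$ uniformly on $\mathbb R^n$, for every colony and every $p_0$.*

*(b) Let $r_c<r<N$, take $\alpha$ and $R$ as in (S2), and let $x_0$ be a colony with $x_0\ge\alpha$ on $B_R(0)$. For all sufficiently small $p_0$, depending on $x_0$ and the parameters, the following hold.*

1. *In the zone $(c_1,\infty)$, $(x,p)\to M_1$. In the zone $(c_2,c_1)$, $(x,p)\to M_2$.*
2. *In the whole zone $(c_3,c_1)$, $x\to1$.*
3. *The inner speed is exact in every direction: for each $h\in(0,1)$,*
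$$
\limsup_{t\to\infty}\ \sup_{|e|=1}\ \min\big\{x(s,z):|(s,z)-(t,c_3te)|\le ht\big\}\le\frac1{1+\theta}.
$$

Thus negative feedback, however fast or sensitive, leaves the threshold of the fixed sPGG unchanged. In case (b), cooperators hold a definite share of the territory reached:

$$
\liminf_{t\to\infty}\frac1{|B_{c_1t}|}\int_{\mathbb R^n}x\,dz\ \ge\ 1-\Big(\frac{c_3}{c_1}\Big)^n\ \ge\ 1-\Big(\frac{\theta}{1+\theta}\Big)^n. \tag{3}
$$

The ring widens because the environment has a long memory. A distant site waits a time of about $|z|/c_1$ for the front, and meanwhile its log-odds $\ln\frac p{1-p}$ fall at rate $\epsilon$. Cooperators raise them at rate $\epsilon\theta$. Discounting therefore arrives only at time $(1+1/\theta)|z|/c_1=|z|/c_2$.

### 3.3. Concentric zones behind an unlocked edge

Suppose $c_2>2\sqrt\mu$, and define $c_4$ by

$$
\frac1{c_4}=(1+\theta)\Big(\frac1{c_3}-\frac1{c_1}\Big).
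$$

Since $1/c_4-1/c_3=\theta(1/c_3-1/c_2)>0$, we have $0<c_4<c_3<c_2<c_1$.

**Theorem 3.** *In the setting of Theorem 2(b), suppose $c_2>2\sqrt\mu$. For all sufficiently small $p_0$, the limits in Table 2 hold. In particular, the share in (3) converges to $1-(c_3/c_1)^n$.*

**Table 2.** Limiting states, from the outside inwards.

| Zone | Limit | Population | Environment |
|---|---|---|---|
| $(c_1,\infty)$ | $M_1$ | Defectors | Synergy |
| $(c_2,c_1)$ | $M_2$ | Cooperators | Synergy |
| $(c_3,c_2)$ | $M_4$ | Cooperators | Discounting |
| $(c_4,c_3)$ | $M_3$ | Defectors | Discounting |
| $[0,c_4)$ | $M_1$ | Defectors | Synergy |

The states $M_2$, $M_3$ and $M_4$ are all unstable in the well-mixed model. In the $M_4$ zone defection is strictly dominant, but defectors are still too rare to matter.

### 3.4. Effects of feedback sensitivity and group size

None of the four speeds depends on $\epsilon$. If $c_1\le2\sqrt\mu$, the inner edge is locked for every $\theta$. Otherwise it changes from locked to pulled, and then to nonlocally pulled, as $\theta$ passes

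$$
\frac{2\sqrt\mu}{c_1-2\sqrt\mu}\qquad\text{and}\qquad\frac{2\sqrt\mu+\kappa c_1/\sqrt\mu}{c_1-2\sqrt\mu}.
$$

In the last regime, the collapse is driven by the exponentially few defectors who survive the passage of the outer front.

For $r>r_c$, the convexity of $G(\cdot,0)$ gives

$$
G(\tfrac12,0)\sqrt{2/G_x(\tfrac12,0)}\ \le\ c_1\ \le\ \sqrt\lambda . \tag{4}
$$

The lower bound is trivial unless $G(\frac12,0)>0$. In that case, replace $G(\cdot,0)$ by its tangent at $\frac12$ and use the speed $\sqrt{2k}(\frac12-\beta)$ of the cubic $kx(1-x)(x-\beta)$. For the upper bound, $G(x,0)\le\lambda x$ gives $f(x)\le\lambda x/4$, and we compare with the linear equation.

For example, $N=5$ and $\delta_s=\delta_d=0.4$ give $r_c=7/3$. These values, with $r=4$, illustrate collapse in [4]. In space they support a ring, which is locked by (4). For $N=20$, $r=10$, $\delta_s=0.5$ and $\theta=5$, (4) gives $c_2>2.4$, so Theorem 3 applies for every $\delta_d$.

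Finally, let $N\to\infty$ with the other parameters fixed. Then $r_c\to0$ exponentially, and (4) shows that $c_1\to\infty$ and $\kappa\to\infty$. All sufficiently large groups are therefore in the pulled regime, with $c_3<2$. The limiting share in Theorem 3 tends to $1$.

## 4. Conclusion and Discussion

For $r<N$, almost every well-mixed population in the model of [4] collapses. In an unbounded habitat, the same game and feedback law allow a colony to survive exactly when $r>r_c$. Synergy drives the outer edge of the resulting ring, discounting drives the inner edge, and the memory of the environment separates the two. Survival depends on continued expansion: under the assumptions of Theorem 3, the number of cooperators grows like $t^n$, yet every fixed site returns to defection.

Several questions remain open. In the locked case we locate the ring but do not determine the state behind it. We also do not classify small colonies or larger values of $p_0$. The widening relies on $p$ approaching zero without a floor, so a diffusing or leaking environment would need a separate analysis.

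## Appendix A. Collapse

**Proof of Proposition 1.** An orbit that enters $\{x<x_5\}$ converges to $M_1$. We may therefore assume that $x_5<1$ and that the orbit stays in $\{x\ge x_5\}$. Let $\Omega$ be its $\omega$-limit set.

We use the Butler–McGehee lemma [15]: if a hyperbolic equilibrium belongs to $\Omega$ and is not all of $\Omega$, then $\Omega$ contains another point of its unstable manifold. The saddles $M_2$ and $M_4$ have their stable manifolds in the boundary. Their unstable manifolds form the chain $M_2\to M_4\to M_3$, which leaves $\{x\ge x_5\}$. Hence neither saddle is in $\Omega$, and by invariance $\Omega$ can meet the boundary only at $M_5$.

If $x_5\ge x_7$, then $p$ is nondecreasing, so $M_5\notin\Omega$. If $x_5<x_7$, then $M_5$ is a saddle whose unstable manifold lies in the boundary. It belongs to $\Omega$ only if the orbit converges to it.

It remains to treat an interior $\Omega$. Write $G=E(x)(F(x)-p)$, where $E=-G_p>0$. Differentiation shows that $F'$ has the sign of

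$$
\frac Nr\cdot\frac{\delta_s(1-\delta_dx)^{2-N}+\delta_d(1+\delta_sx)^{2-N}}{\delta_s+\delta_d}-1 .
$$

This is positive, because the second factor is at least $1$ by Jensen's inequality. The vector field divided by $x(1-x)E\,p(1-p)$ has divergence $F'/(p(1-p))>0$, so there is no periodic orbit. By the Poincaré–Bendixson theorem, $M_7\in\Omega$. Its Jacobian has positive trace and determinant, so the orbit is $M_7$ itself. ∎

**Proof of Theorem 2(a).** We have $x_t\le\Delta x+f(x)$. If $\lambda\le0$, comparison with $\dot u=f(u)$, $u(0)=\max x_0$, gives $x\to0$ uniformly.

If $\lambda>0$, choose $\xi_0$ with $x_0(z)\le\phi(|z|-\xi_0)$. Comparison with planar fronts in all directions gives, for any sign of $c_1$,

$$
x(t,z)\le\phi(|z|-c_1t-\xi_0). \tag{5}
$$

This settles the case $c_1<0$.

If $c_1=0$, then $\phi(|z_1|-\xi_0)$ is a stationary supersolution of the one-dimensional equation. The solution starting from it dominates $x$. It decreases uniformly to a steady state $u$ with $0\le u<1$ and $u(\pm\infty)=0$. The first integral gives $\int_0^{\max u}f=0$. Since $\int_0^sf<0$ for $0<s<1$, we get $u=0$.

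In every case $x\to0$ uniformly, and (1) then gives $p\to0$ uniformly. ∎

## Appendix B. The ring

We now work in the setting of Theorem 2(b). Put

$$
v=\frac1\epsilon\ln\frac p{1-p},\qquad L=-\frac1\epsilon\ln\frac{p_0}{1-p_0},\qquad t_2(z)=\frac L\theta+\frac{|z|}{c_2}.
$$

Small $p_0$ means large $L$. From (1),

$$
v(t,z)=-L-t+(1+\theta)\int_0^tx(s,z)\,ds . \tag{6}
$$

By (5), the integral is at most $(t-|z|/c_1)_++C$. Therefore

$$
v\le C_0-L+V,\qquad V(t,z)=\max\{-t,\ \theta(t-|z|/c_2)\}, \tag{7}
$$

with $C_0$ independent of $L$. The function $V$ is Lipschitz, and it is convex on each half-plane $\{(t,se):s\ge0\}$, $|e|=1$.

The defector fraction $y=1-x$ satisfies

$$
y_t=\Delta y+my,\qquad m=-xG(x,p)\in[-\lambda,\mu]. \tag{8}
$$

We also use *continuous dependence* in the following form. Fix a bounded space-time cylinder and $i\in\{0,1\}$. If $p$ is sufficiently close to $i$ on a sufficiently wide cylinder over the same time interval, then on the first cylinder $x$ is as close as we wish to the solution with $p\equiv i$ and the same starting values. This follows from Duhamel's formula and Gronwall's inequality, uniformly in the starting values.

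### B.1. The outer front

Call $(t,z)$ *occupied* if $x(t,\cdot)\ge\alpha$ on $B_R(z)$.

**Lemma 4.** *Let $0<c<c_1$ and $0<\eta<1-\alpha$. There are $T,K>0$, independent of $L$, with the following property. Suppose that a space-time segment from an occupied point to $(t',z')$ has duration at least $T$ and speed at most $c$, and that $V-L\le-K$ on it. Then $x(t',\cdot)\ge1-\eta$ on $B_R(z')$.*

*Proof.* Choose $T$ so that the solution in (S2) is at least $1-\eta/2$ on $|z|\le cs+R$ at all times $s\ge T$. By (7) and the Lipschitz property of $V$, a large $K$ makes $p$ arbitrarily small on a cylinder of any prescribed size around a point of the segment. Comparison and continuous dependence then prove the claim for durations in $[T,2T]$. The endpoint is again occupied, so we can cut a longer segment into such pieces. ∎

**Lemma 5.** *There is $L_0>0$ such that, for every $h\in(0,1)$, we have $(x,p)\to M_2$ as $t\to\infty$, uniformly over $L\ge L_0$ and*

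$$
(1+h)|z|/c_1\le t\le(1-h)\,t_2(z).
$$

*Proof.* Fix $c_*\in(c_2,c_1)$. On $|z|=c_*t$ we have $V=-\gamma t$ for some $\gamma>0$. Let $L_0$ be the constant $K$ of Lemma 4 for $c_*$ and $\eta=(1-\alpha)/2$. The origin is occupied. Hence $(S,c_*Se)$ is occupied for all large $S$, all $|e|=1$ and all $L\ge L_0$.

At a point $(t,z)$ of the stated region, $V-L\le-\min(1,h\theta)\,t$. Thus $p\to0$ there.

Now fix $\eta$ and $c\in(c_1/(1+h),c_1)$. Take the corresponding $K$, and fix a large $S$ with $\gamma S\ge K$. Write $z=|z|e$. For large $t$, the segment from $(S,c_*Se)$ to $(t,z)$ has speed at most $c$. The inequality $V-L\le-K$ holds at both ends, and hence along the segment by convexity. Lemma 4 gives $x(t,z)\ge1-\eta$. ∎

From now on $L\ge L_0$. Lemma 5, (5) and (7) prove part 1 of Theorem 2(b). They also prove part 2 in the locked case.

### B.2. An upper bound for defectors

For $0<q<q'$ and $\kappa\ge0$, put $\chi=(q'-q)/(q'+\kappa)$ and

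$$
\Theta(\xi)=\begin{cases}e^{-q\xi},&\xi\le0,\\ \chi e^{\kappa\xi}+(1-\chi)e^{-q'\xi},&\xi\ge0.\end{cases} \tag{9}
$$

This function is $C^1$. If $\xi=|z|-at+\text{const}$ and $\psi=e^{-\sigma t+k\xi}$, then for $z\ne0$,

$$
\frac{\psi_t-\Delta\psi}{\psi}=-\sigma-ak-k^2-\frac{(n-1)k}{|z|}. \tag{10}
$$

**Lemma 6.** *If $c_2>2\sqrt\mu$, then $x\to1$ in the zone $(c_3,c_1)$. Moreover, there are $a\in(c_2,c_1)$ and $A,\sigma>0$, independent of $L\ge L_0$, such that $y\le Ae^{-\sigma t}$ on $|z|=at$.*

*Proof.* Fix $c\in(c_3,c_2)$. By (2), we can choose $c_2<a<b<c_1$ with

$$
\sigma:=q(a-c)\le\kappa(b-a).
$$

Since $\kappa^2+c_1\kappa=\lambda$, we can fix $\lambda'\in(\kappa^2+b\kappa,\lambda)$. By Lemma 5, $m\le-\lambda'$ on $at\le|z|\le bt$ for $t\ge T_0$, with $T_0$ independent of $L$.

Set $\bar y=Ae^{-\sigma t}\Theta(|z|-at)$. We check the three exponents in (10).

- For $k=-q$, the value is at least $qc-q^2>\mu$.
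- For $k=-q'$, it still exceeds $\mu$ if $q'$ is close to $q$.
- For $k=\kappa$ and $|z|\ge at$, it is at least $-b\kappa-\kappa^2-O(1/t)$. This is at least $-\lambda'$ after enlarging $T_0$.

Thus $\bar y$ is a supersolution of (8) on $ct\le|z|\le bt$, $t\ge T_0$. It equals $A$ on $|z|=ct$ and is at least $A\chi$ on $|z|=bt$. For large $A$ it exceeds $1$ on the whole parabolic boundary. Hence $y\le Ae^{-q(|z|-ct)}$ on $ct\le|z|\le at$, where a further increase of $A$ covers $t\le T_0$. Together with Lemma 5, this proves both claims. ∎

Inserting Lemma 6 in (6) gives, for fixed $L$ and $|z|\le c_1t$,

$$
v\ge\min\{\theta(t-|z|/c_2),\ |z|/c_4-t\}-o(t).
$$

Consequently,

$$
p\to1\ \text{ in the zone }(c_4,c_2)\qquad\text{when }c_2>2\sqrt\mu. \tag{11}
$$

### B.3. A lower bound for defectors

We follow small populations along paths, in the spirit of the geometric optics method [16]. Fix $L$ and scales $\ell_j\to\infty$. A sequence of space-time points $P_j$, with times at least $1$, *represents* $P$ if $P_j/\ell_j\to P$. Define

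$$
I(P)=\inf\ \limsup_{j\to\infty}\big(-\ell_j^{-1}\ln y(P_j)\big)\ge0,
$$

where the infimum is over representing sequences. By (5), $I=0$ on the cone $|z|=c_1t$, including its vertex.

Call $P$ *discounting* if it has a neighborhood $U$ such that $p\to1$ uniformly on $\ell_jU$.

**Lemma 7.** *Let the segment from $P$ to $P'$ have duration $s>0$ and velocity $w$.*

*(a) We have $I(P')\le I(P)+(\lambda+|w|^2/4)s$.*

*(b) Suppose that every point of the segment other than $P$ is discounting. Put $I'=I(P)-(\mu-|w|^2/4)s$. Then $I(P')\le\max(I',0)$. If $I'<0$, then $y(P_j')\to1$ for every sequence representing $P'$.*

*Proof.* Let $P_j=(t_j,z_j)$ nearly attain $I(P)$, and let $P_j'$ represent $P'$. Let $\Phi$ be the principal Dirichlet eigenfunction of $-\Delta$ on $B_\rho$. Its eigenvalue $\nu$ tends to $0$ as $\rho\to\infty$. Harnack's inequality for (8) gives

$$
y(t_j+1,\cdot)\ge y(P_j)/C_\rho\quad\text{on }B_\rho(z_j).
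$$

Move the center of this ball from $(t_j+1,z_j)$ to $P_j'$ at constant velocity $w_j\to w$. Let $\zeta$ be the displacement from the center, and put

$$
\underline y=\beta_j\,e^{\gamma(t-t_j-1)}e^{-w_j\cdot\zeta/2}\,\Phi(\zeta).
$$

Then $\underline y_t-\Delta\underline y=(\gamma+|w_j|^2/4+\nu)\,\underline y$. Take $\beta_j$ to be a small fixed multiple of $y(P_j)$, so that $\underline y\le y$ initially.

For (a), take $\gamma=-\lambda-|w_j|^2/4-\nu$. Compare in the moving ball, and let $j\to\infty$ and then $\rho\to\infty$.

For (b), first apply (a) to an arbitrarily short initial piece. We may then assume that $p\to1$ uniformly along the tube. Given $\mu'<\mu$, there is $\eta>0$ such that, for large $j$, we have $m\ge\mu'$ wherever $y\le\eta$ in the tube. Take $\gamma=\mu'-|w_j|^2/4-\nu$ and start with $\max\underline y<\eta$. If this maximum reaches $\eta$, hold the amplitude constant from then on. Comparison remains valid, because $y<\underline y$ implies $y<\eta$. Letting $\mu'\to\mu$ and $\rho\to\infty$ proves the inequality.

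Suppose $I'<0$. Then $|w|<2\sqrt\mu$. For suitable fixed $\mu'$ and $\rho$, the amplitude is held constant for a time of order $\ell_j$ before $P_j'$. By parabolic estimates, the translates of $y$ by $P_j'$ have subsequential limits $Y$, and each is an entire solution of the equation in (S3). At every time $-s'<0$, $Y$ lies above a fixed nonzero bump centered at $-ws'$. Applying (S3) and letting $s'\to\infty$ gives $Y(0,0)=1$. ∎

### B.4. The inner edge

**The case $c_2>2\sqrt\mu$.** We show that

$$
x\to0\ \text{ in the zone }(c_4,c_3). \tag{12}
$$

By compactness, it suffices to take arbitrary scales $\ell_j$ and prove $y\to1$ along sequences representing $P'=(1,ce)$, where $c\in(c_4,c_3)$ and $|e|=1$.

If $c<2\sqrt\mu$, apply Lemma 7(b) to the segment from the origin, using (11).

Otherwise we are in the nonlocally pulled case, and $2q<c<c_2$. Put

$$
s=\frac{c-2q}{c_2-2q},\qquad s'=s\,\frac{c_2+2\kappa}{c_1+2\kappa},\qquad Q=(s,c_2se).
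$$

The segment from $(s',c_1s'e)$ to $Q$ has velocity $-2\kappa e$. Since $\lambda+\kappa^2=\kappa(c_1+2\kappa)$, Lemma 7(a) gives

$$
I(Q)\le\sigma_*s=q(c_2-c_3)s .
$$

The segment from $Q$ to $P'$ has velocity $2qe$, and by (11) all its points other than $Q$ are discounting. Using $\mu-q^2=q(c_3-2q)$, we obtain

$$
I'\le q(c_2-c_3)s-q(c_3-2q)(1-s)=q(c-c_3)<0 .
$$

This proves (12), which implies part 3 of Theorem 2(b).

**The case $c_2\le2\sqrt\mu$.** Here $c_3=c_2$. Suppose part 3 fails. Then there are $\beta\in(x_7,1)$, $\ell_j\to\infty$ and unit vectors $e_j\to e$ such that $x>\beta$ within distance $h\ell_j$ of $\ell_j(1,c_2e_j)$.

The distance functions to the space-time sets $\ell_j^{-1}\{x\le\beta\}$ are $1$-Lipschitz and tend to $0$ at the origin. Along a subsequence they converge locally uniformly to a function $D$. Write $P_s=(s,c_2se)$. Then $D(P_0)=0$ and $D(P_1)\ge h$. Let $s_0<1$ be the largest $s\in[0,1]$ with $D(P_s)=0$. We have $I(P_{s_0})=0$.

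Fix $s_1\in(s_0,1)$. For all small $h'\in(0,h/4)$, the function $D$ is positive on both sets

$$
\{P_s+(u,0):s_1\le s\le1,\ 0\le u\le h'\},\qquad\{P_1+(u,0):0\le u\le h/2\}.
$$

On the rescaled copies of a neighborhood of these sets, $v_t\ge(1+\theta)\beta-1>0$ for large $j$. Also $v=o(t)$ on $|z|=c_2t$, by (6), (7) and Lemma 5. Hence all points of the two sets with $u>0$ are discounting.

Apply Lemma 7 along

$$
P_{s_0}\ \to\ P_{s_1}+(h',0)\ \to\ P_1+(h',0)\ \to\ P_1+(h/2,0).
$$

The first piece adds at most $(\lambda+c_2^2/4)(s_1-s_0+h')$ to $I$. The second adds nothing, because $c_2^2/4\le\mu$. The third subtracts at least $\mu h/4$. If $s_1-s_0$ and $h'$ are small, then $I'<0$ on the third piece, so $x\to0$ at its rescaled endpoint. This contradicts $x>\beta$ and completes the proof of Theorem 2. ∎

## Appendix C. The region behind the ring

Assume $c_2>2\sqrt\mu$. Theorem 2, (11) and (12) give the first four rows of Table 2. For the last row we must exclude a return of cooperators once synergy is restored. We do so by constructing an unbroken space-time surface on which $x$ is small.

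**Step 1. Every site reaches strong discounting while it is still cooperative.** Take $a$ and $\sigma$ from Lemma 6. Decrease $\sigma$ so that $\sigma<\lambda$ and $\sigma<\sqrt\mu\,(c_2-2\sqrt\mu)$. Fix $h\in(0,1)$ with

$$
\sqrt\mu\,c_2\Big(\frac1{1-h}-\frac1{1+h}\Big)\le\frac\sigma2 .
$$

Put $t_*(z)=(1+h)t_2(z)$ and $\xi=c_2\big(t_2(z)-t/(1-h)\big)$. By Lemma 5, $m\le-\sigma$ where $\xi\ge0$, $|z|\le at$ and $t\ge T_1$, with $T_1$ independent of $L$.

Let $\Theta_0$ be the function (9) with $q=\sqrt\mu$, with $q'$ slightly larger, and with $\kappa$ replaced by $0$. It is decreasing and bounded below by $\chi$. By (10), $A'e^{-\sigma t}\Theta_0(\xi)$ is a supersolution of (8) on $|z|\le at$, $t\ge T_1$. Its corner at $z=0$ is a peak, which has the correct sign for a supersolution.

By Lemma 6, this function dominates $y$ on the parabolic boundary for some $A'\ge e^{\sigma T_1}$ independent of $L$. Comparison and the choice of $h$ give

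$$
y(t,z)\le A'e^{-\sigma t/2}\qquad\text{for }|z|/a\le t\le t_*(z). \tag{13}
$$

Lemma 5, (13) and (6) now yield

$$
v(t_*(z),z)\ge\theta h\,t_2(z)-o(t_2(z))
$$

as $t_2(z)\to\infty$, uniformly in $z$ and $L\ge L_0$. Since $t_2\ge L/\theta$, for any prescribed $K$ and all large $L$ we have

$$
t_*(z)\ge1,\qquad x(t_*(z),z)>x_7,\qquad v(t_*(z),z)\ge K\qquad\text{for all }z. \tag{14}
$$

**Step 2. A fall to $x_7$ under discounting triggers a collapse.** Fix $0<\alpha_0<\min(x_5,x_7)$. There are $T\ge(1+h)/c_2$, an integer $J\ge1$ and a number $K'$, all independent of $L$, with the following property.

> If $t\ge1$, $x(t,z)\le x_7$, and $v\ge K'$ on $[t,t+3T]\times B_J(z)$, then $x\le\alpha_0$ on $[t+T,t+3T]\times\overline{B_1}(z)$.

Indeed, $\nabla x$ is uniformly bounded for $t\ge1$, so $y(t,\cdot)\ge(1-x_7)/2$ on a ball of fixed radius around $z$. The property follows from (S3) and continuous dependence.

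Now fix $L$ so large that (14) holds with

$$
K=K'+(1+\theta)\big((J+3)T+1\big).
$$

**Step 3. The collapse leaves no gaps.** Let $\tau(z)\in(t_*(z),\infty]$ be the first time after $t_*(z)$ at which $x(\cdot,z)\le x_7$. Since $v$ increases while $x>x_7$, we have $v(\cdot,z)\ge K$ between $t_*(z)$ and $\tau(z)$.

Call $z$ *good* if $\tau(z)=\infty$, or if $x\le\alpha_0$ on $[\tau(z)+T,\tau(z)+3T]\times\overline{B_1}(z)$. The function $t_*$ is $T$-Lipschitz, so

$$
z\text{ good and }|z'-z|\le1\quad\Longrightarrow\quad\tau(z')\le\tau(z)+T. \tag{15}
$$

We claim that every site is good. Otherwise, choose a bad site $z$ with $\tau(z)<1+\inf_{\rm bad}\tau$. Every site with $\tau<\tau(z)-1$ is then good.

Suppose that some $z'\in B_J(z)$ has $\tau(z')<\tau(z)-JT-1$. Join $z'$ to $z$ by $J$ steps of length at most $1$. By induction and (15), the $i$th point has $\tau\le\tau(z')+iT<\tau(z)-1$ and is good. This is impossible for $i=J$. Therefore $\tau\ge\tau(z)-JT-1$ on $B_J(z)$.

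For $z'\in B_J(z)$, each $t\in[\tau(z),\tau(z)+3T]$ thus satisfies

$$
t_*(z')-JT\le t\le\tau(z')+(J+3)T+1 .
$$

Since $|v_t|\le1+\theta$, we get $v(t,z')\ge K'$. Step 2 then shows that $z$ is good, a contradiction.

**Step 4. Cooperators do not return.** Fix $c\in(c_4,c_3)$. For large $|z|$, (12) gives $x(|z|/c,z)\le x_7$, and (13) then forces $|z|/c>t_*(z)$. Hence $\tau(z)\le|z|/c$ for large $|z|$.

By (15), $\tau$ is finite everywhere, and $|\tau(z)-\tau(z')|\le T$ whenever $|z-z'|\le1$. In particular, $\tau(z)\le|z|/c+C$ for all $z$. As a first hitting time of a closed set, $\tau$ is lower semicontinuous. We may therefore define

$$
\tilde\tau(z)=2T+\frac1{|B_1|}\int_{B_1(z)}\tau .
$$

This function is continuous and lies between $\tau+T$ and $\tau+3T$. By Step 3, $x\le\alpha_0$ on its graph.

The region $W=\{t>\tilde\tau(z)\}$ is bounded over each finite time interval. The constant $\alpha_0$ is a supersolution, because $G(\alpha_0,p)\le G(\alpha_0,0)<0$. The maximum principle gives $x\le\alpha_0$ in $W$. Hence $x_t\le\Delta x-\gamma x$ in $W$ for some $\gamma>0$.

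Let $c'<c$. As $t\to\infty$, the distance from a point with $|z|\le c't$ to the complement of $W$ tends to infinity. Any limit of translates of $x$ by such points is a bounded, nonnegative, entire subsolution of $u_t=\Delta u-\gamma u$, and so it vanishes. Thus $x\to0$ in the zone $[0,c_3)$.

Together with (5) and (6), this gives $v\le|z|/c_4-t+o(t)$ on $|z|\le c_3t$. Hence $p\to0$ in the zone $[0,c_4)$. The limit of the share in (3) follows from these limits, (5) and the exponential decay of $\phi$. This proves Theorem 3. ∎
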